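# Fractional Growth Exponents of Stochastic Project Cost Curves

Claude

*Autonomous unpublished manuscript*

**Summary:** In the two-stage project scheduling model of Cleef and Gaul the minimal expected cost is a convex piecewise linear function of the deadline. Fix the network, and allow arbitrary admissible costs and arbitrary distributions with at most $r$ realizations per activity. The largest possible number of breakpoints is then bounded by a power of $r$, and the best exponent need not be an integer. A planar network with eight events has $\Theta(r^{5/2})$ breakpoints in the worst case, and every rational number is, up to an integer summand, the exact exponent of some network. Nevertheless, the exponents form a well-ordered set. The exponent is $1$ for series-parallel networks and at least $2$ for all others. Its maximum over networks with $n$ events is $\lfloor n/2\rfloor$.

## 1. Introduction

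Let $D=(V,X)$ be a *project digraph*: a finite acyclic digraph with events $V$, activities $X$ and two events $s\ne t$, such that every event and every activity lies on a directed path from $s$ to $t$. Let each activity have a random completion time with at most $r$ realizations.

CLEEF/GAUL (1982) fix an estimate for every completion time in advance, subject to a deadline $\lambda$, and minimize the expected cost including penalties for deviations. For a single $\lambda$ they solve this problem by flow problems whose dimension does not depend on $r$. They also suggest studying the dependence on $\lambda$, as FULKERSON (1961) did for deterministic projects.

Denote the optimal value by $C(\lambda)$. Let $N_D(r)$ be the largest number of breakpoints that $C$ can have on $D$, over all realizations, probabilities and admissible costs, and call

$$\kappa(D)=\limsup_{r\to\infty}\frac{\log N_D(r)}{\log r}$$

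the *growth exponent* of $D$. It measures the worst-case effect on the cost curve of refining the distributions. Which numbers are growth exponents? The following is proved, with implied constants depending on $D$.

- Series-parallel networks have exponent $1$, and all others have exponent at least $2$. The largest exponent for $n$ events is $\lfloor n/2\rfloor$ (Theorem 1).
- For every rational $\rho$ and every sufficiently large integer $z$, some network has $N_D(r)=\Theta(r^{z+\rho})$ (Theorem 2).
- The set of growth exponents is well-ordered (Theorem 3).
- A planar network with 8 events and 15 activities has $N_D(r)=\Theta(r^{5/2})$ (Theorem 4).

Earlier bounds for parametric network problems let the network grow. ZADEH (1973) obtained exponentially many augmentations from nested bridges. For exponential and superpolynomial numbers of breakpoints see CARSTENSEN (1983), RUHE (1988) and the survey of NEMESCH/RUZIKA/THIELEN/WITTMANN (2025). The lower bounds of Theorem 1 are essentially Zadeh's construction with $r$ steps per level. Fixed dimension with a growing number of pieces was treated by RÖRIG/WITTE/ZIEGLER (2009) for plane sections of zonotopes, where the exponent is an integer. I know of no earlier study of the exponent of an individual network.

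The fractional lower bounds let each activity depend on a subset of the digits of a counter. This device gives the $n^{3/2}$ construction for 2-increasing sequences, see LOH (2015) and GOWERS/LONG (2016). The matching upper bounds pack disjoint boxes into a grid, as in familiar proofs of the Erdős–Szekeres theorem. Arcs that can move in one direction only go back to DUFFIN (1965). The graph minor theorem is used as in EPPSTEIN (2010), who showed that the densities of minor-closed families are well-ordered.

Section 2 reduces the problem to one on undirected graphs. Section 3 provides the tools for upper bounds and Section 4 those for lower bounds. Section 5 treats the set of exponents, and Section 6 the example with exponent $5/2$.

## 2. Formulation of the Problem

Activity $x$ has a crash time $y_x^0\ge0$ and a completion time $Y_x>y_x^0$ with at most $r$ realizations. Up to a constant, the expected cost of the estimate $d$ is

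$$\Phi_x(d)=-o_xd+q_x^+\,\mathsf E(Y_x-d)^++q_x^-\,\mathsf E(d-Y_x)^+,\qquad -q_x^+<q_x^-\le o_x .$$

The cost curve is

$$C(\lambda)=\min\Big\{\sum_{x\in X}\Phi_x(d_x)\ \Big|\ y_x^0\le d_x\le\pi_j-\pi_i\ \text{ for } x=(i,j),\ \ \pi_t-\pi_s\le\lambda\Big\}.\tag{1}$$

The upper bounds that Cleef and Gaul impose on these estimates exceed $\lambda$ and are omitted. Breakpoints are counted in the interior of the domain of $C$.

Each $\Phi_x$ is convex, nonincreasing and piecewise linear, with breakpoints at the realizations. Conversely, every such function with between $1$ and $r$ breakpoints, all greater than $y_x^0$, occurs up to a constant. Take $q_x^-=0$, let $-o_x$ be the last slope and $q_x^+$ the total increase of the slope, and choose the probabilities proportional to the jumps of the slope.

Now let $G$ be a connected graph with terminals $s\ne t$. Orientations of arcs serve only to fix signs. A *system* on $G$ assigns to every arc a convex piecewise linear function $f_x:\mathbb R\to\mathbb R$ with $f_x(d)\to\infty$ as $|d|\to\infty$. For $\pi\in\mathbb R^V$ the *tension* of $x=(i,j)$ is $d_x=\pi_j-\pi_i$. Put

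$$F(\lambda)=\min\Big\{\sum_x f_x(d_x)\ \Big|\ \pi_s=0,\ \pi_t=\lambda\Big\}.\tag{2}$$

Let $M_G(r)$ be the largest number of breakpoints of $F$ when every $f_x$ has at most $r$ breakpoints.

A *minor* of $G$ arises by deleting and contracting arcs, without disconnecting the graph or identifying $s$ with $t$. Orientations are ignored.

The following observation is used repeatedly. If convex piecewise linear functions converge pointwise to such a function, they eventually have at least as many breakpoints as the limit. Indeed, a strict convexity inequality at three points near a breakpoint persists.

**Lemma 1:** (a) *For a project digraph, $M_D(r)\le N_D(r)\le M_D(r+2)$.*

(b) *If $H$ is a minor of $G$, then $M_H(r)\le M_G(r)$.*

**Proof:** (a) As the $\Phi_x$ are nonincreasing, one may take $d_x=\pi_j-\pi_i$ and $\pi_t-\pi_s=\lambda$ in (1). Give $\Phi_x$ the slope $-K$ to the left of $y_x^0$ and the slope $1$ to the right of $K$. For large $K$ this is a system with at most $r+2$ breakpoints per arc. By exactness of linear penalties, its curves converge to $C$ on the domain of $C$ as $K\to\infty$. This proves the second inequality.

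Conversely, let a system be given, and let $J$ be a bounded open interval containing all breakpoints of $F$. Choose $\sigma\in\mathbb R^V$ with $\sigma_s=0$ and $\sigma_j>\sigma_i$ for every arc $(i,j)$. Choose an $s$–$t$ flow $\omega$ that is positive on every arc. Put $y_x^0=0$ and

$$\Phi_x(d)=f_x\big(d-K(\sigma_j-\sigma_i)\big)-K\omega_xd .$$

For large $K$ these functions are decreasing and have positive breakpoints. Moreover, $\pi+K\sigma$ has positive tensions whenever $\pi$ minimizes (2) for some $\lambda\in J$. The sum $\sum_x\omega_xd_x$ depends only on $\pi_t-\pi_s$, and does so linearly. Hence $C(\lambda+K\sigma_t)-F(\lambda)$ is affine on $J$.

(b) Give a deleted arc the function $|d|/K$ and a contracted arc the function $K|d|$, and let $K\to\infty$. ∎

## 3. Movement of the Optimal Event Times

Call a system *generic* if the breakpoints and slopes of all $f_x$ are linearly independent over $\mathbb Q$. By the observation before Lemma 1, upper bounds need only be proved for generic systems. An arc is *tight* if its tension is a breakpoint of its function.

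**Lemma 2:** *In a generic system, (2) has a unique minimizer $\pi(\lambda)$, which is continuous in $\lambda$.*

(a) *The tight arcs form a forest in which every vertex is joined to $s$ or $t$. The terminals lie in the same tree for only finitely many $\lambda$, called pivots. Between consecutive pivots the forest is constant and $F$ is linear.*

(b) *For any $\lambda,\lambda'$, the vector $\delta=\pi(\lambda')-\pi(\lambda)$ has no strict local maximum at a vertex other than $s,t$.*

**Proof:** (a) Take any minimizer. A tight cycle would give a linear relation between breakpoints. Suppose a component of tight arcs contained neither terminal. Shifting it would change the cost at a rate equal to a nonempty signed sum of slopes. This rate is nonzero, contrary to minimality.

For each $\lambda$ there are therefore finitely many minimizers, and by convexity exactly one. Continuity follows from uniqueness and the growth of the $f_x$.

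A pivot is a signed sum of breakpoints, so there are finitely many. At every other $\lambda$ exactly $|V|-2$ arcs are tight, and by continuity this set is locally constant. Hence $\pi$ and $F$ are affine between pivots.

(b) Suppose $\delta_v>\delta_u$ for all neighbours $u$ of $v$. Raise $\pi_v(\lambda)$ and lower $\pi_v(\lambda')$ by the same small amount. On each arc at $v$ the two tensions move towards each other and keep their sum. By convexity the sum of the two objective values does not increase, contradicting uniqueness. ∎

A value of $\lambda$ that is not a pivot is called a *time*. At each time a vertex $v$ is on the *$s$-side* or on the *$t$-side*, according to its tree. On the $s$-side $\pi_v$ is constant, and on the $t$-side $\lambda-\pi_v$ is constant. Thus both quantities are nondecreasing in $\lambda$. The vertex is *tied in* an arc set $H$ if the tight path from it to its terminal lies in $H$.

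An arc $(i,j)$ *rises* if $i$ is on the $s$-side and $j$ on the $t$-side, and it *falls* in the opposite case. Otherwise its tension rests. A *run* is a maximal sequence of movements in one direction, rests being ignored. An arc with an end that stays on one side has at most one run.

An *entry* of an arc is an arrival of its tension at a breakpoint. Every pivot is an entry of exactly one arc, so the number of breakpoints of $F$ is at most the total number of entries. During one run an arc enters each of its breakpoints at most once.

Suppose the arcs have *weights* $c_x$, meaning that $f_x$ has $O(r^{c_x})$ breakpoints. Write $c(H)=\sum_{x\in H}c_x$. When $v$ is tied to $s$ in $H$, the value $\pi_v$ is a signed sum of breakpoints along a path in $H$. It is therefore one of $O(r^{c(H)})$ numbers. The same holds for $\lambda-\pi_v$ when $v$ is tied to $t$ in $H$.

**Lemma 3:** *Let $x=(i,j)$ and let $I$ be an interval.*

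(a) *From one rising run of $x$ to the next, $\pi_i$ and $\lambda-\pi_j$ both increase strictly.*

(b) *If an end of $x$ is tied in $H$ whenever $x$ rises in $I$, then $x$ has $O(r^{c(H)})$ runs in $I$. The same holds with "falls" in place of "rises".*

**Proof:** Between the two runs $x$ falls, so $i$ is on the $t$-side and $j$ on the $s$-side. This gives (a). By (a), only $O(r^{c(H)})$ rising runs are possible in (b), and rising and falling runs alternate. Reversing $x$ gives the last statement. ∎

**Lemma 4:** *If $G$ has $n$ vertices, then $M_G(r)=O(r^{\lfloor n/2\rfloor})$.*

**Proof:** Suppose that on an open interval $I$ a vertex set $S\ni s$ stays on the $s$-side and a set $T\ni t$ stays on the $t$-side. Let $u$ be the number of other vertices. We show by induction that $I$ contains $O(r^{1+\lfloor u/2\rfloor})$ pivots. The lemma is the case $u=n-2$.

Arcs with an end in $S\cup T$ have at most one run. So $O(r)$ points cut $I$ into open intervals on which each of these arcs is always tight or never tight.

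Suppose such an interval contains a pivot. The tight $s$–$t$ path at this pivot has a subpath from $S$ to $T$ with no inner vertex in $S\cup T$. Its first and last arcs are tight throughout the interval. The subpath must therefore have at least two inner vertices, since $s$ and $t$ lie in different trees at all times. Its first inner vertex can be added to $S$ and its last to $T$, which reduces $u$ by $2$. ∎

## 4. Construction of Curves with Many Breakpoints

A *mode* is a pair $(\pi,w)$. Here $\pi_s=0<\pi_t$, and $w$ is an $s$–$t$ flow of positive value with $d_xw_x\ge0$ on every arc. In a mode, an arc is

- *loaded* if $d_xw_x>0$,
- *stretched* if $d_x\ne0=w_x$,
- *traversed* if $d_x=0\ne w_x$,
- *idle* if $d_x=w_x=0$.

A *scheme* is a finite sequence of modes $(\pi^\mu,w^\mu)$ with lengths $\alpha_\mu\ge0$, subject to two rules. Once an arc has been stretched, it is stretched or idle in all later modes. Once it has been traversed, it is traversed or idle in all later modes.

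The *length* of the scheme is $\sum_\mu\alpha_\mu$. The *load* of an arc is the total length of the modes in which it is loaded.

**Lemma 5:** *If $G$ has a scheme of length $\kappa$ with all loads at most $1$, then $M_G(r)=\Omega(r^\kappa)$.*

**Proof:** Put $n_\mu=\lfloor(r-1)^{\alpha_\mu}\rfloor$ and take a small $\varepsilon>0$. For each digit vector $\tau$ with $\tau_\mu\in\{0,\dots,n_\mu-1\}$ define

$$\pi(\tau)=\sum_\mu\tau_\mu\varepsilon^\mu\pi^\mu,\qquad w(\tau)=\sum_\mu\tau_\mu\varepsilon^\mu w^\mu .$$

Fix an arc $x$. Group the points $(d_x(\tau),w_x(\tau))$ according to the digits of the modes that load $x$. There are at most $r-1$ groups.

The modes that load $x$ precede all other modes in which $x$ is not idle, and these other modes either all stretch $x$ or all traverse it. Hence the groups all lie on horizontal lines or all lie on vertical lines. For small $\varepsilon$, different groups are strictly ordered in both coordinates in the same sense, because the first differing digit decides both.

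All the points therefore lie on an increasing staircase with at most $r$ vertical segments, which starts at a negative and ends at a positive height. Let $f_x$ have this staircase as the graph of its subdifferential.

Write $\lambda(\tau)=\pi_t(\tau)$, and let $\nu(\tau)$ be the value of $w(\tau)$. For every $\pi'$ with $\pi'_s=0$,

$$\sum_xf_x(d'_x)-\sum_xf_x(d_x(\tau))\ \ge\ \sum_xw_x(\tau)\big(d'_x-d_x(\tau)\big)=\nu(\tau)\big(\pi'_t-\lambda(\tau)\big).$$

Thus $\nu(\tau)\in\partial F(\lambda(\tau))$. For small $\varepsilon$, both $\lambda(\tau)$ and $\nu(\tau)$ increase strictly in the lexicographic order of $\tau$. Each closed interval between consecutive values $\lambda(\tau)$ therefore contains a breakpoint. So $F$ has at least $(\prod_\mu n_\mu-1)/2$ breakpoints. ∎

The *bridge* has the arcs $sm,\ sm',\ mm',\ mt,\ m't$. Let $Z_1$ be a single arc, and let $Z_{c+1}$ be the bridge with $mm'$ replaced by $Z_c$. Then $Z_c$ has $2c$ vertices. For positive integer weights $c_x$, let $G[c]$ arise from $G$ by replacing each arc $x$ by $Z_{c_x}$. If $G$ is a project digraph, so is $G[c]$.

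**Lemma 6:** (a) *If $G$ has a scheme of length $\kappa$ in which every arc $x$ has load at most $c_x$, then $M_{G[c]}(r)=\Omega(r^\kappa)$.*

(b) *If every generic system on $G$ with weights $c_x$ has $O(r^\kappa)$ pivots, then $M_{G[c]}(r)=O(r^\kappa)$.*

**Proof:** (a) Let $x=(i,j)$ have $c_x\ge2$ and load $\ell$. A mode may be split into two consecutive copies that share its length. So we can choose an initial part of the scheme in which $x$ is only loaded or idle and receives the load $\min\{1,\ell\}$.

Replace $x$ by a bridge with inner vertices $m,m'$. In the initial modes put $\pi_m=\pi_{m'}=(\pi_i+\pi_j)/2$, and send $w_x/2$ along each of $imj$ and $im'j$. In the remaining modes put $\pi_m=\pi_i$ and $\pi_{m'}=\pi_j$, and send $w_x$ along $imm'j$.

The four outer arcs have load at most $1$. After the initial part, $im$ and $m'j$ are traversed or idle, while $im'$ and $mj$ are stretched or idle. The arc $mm'$ is idle in the initial part and behaves like $x$ afterwards, so its load is at most $c_x-1$. Repeat this step and apply Lemma 5.

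(b) Minimizing over the inner vertices of a copy of $Z_{c_x}$ gives a function $f_x$ with $O(r^{c_x})$ breakpoints, by Lemma 4. Perturb the resulting system on $G$ to a generic one. ∎

**Theorem 1:** (a) *A project digraph with $n$ events has $N_D(r)=O(r^{\lfloor n/2\rfloor})$. For every $n\ge2$ this order is attained.*

(b) *If $D$ is series-parallel, then $N_D(r)=\Theta(r)$. Otherwise $N_D(r)=\Omega(r^2)$.*

**Proof:** By Lemma 1 it suffices to consider $M_D$.

(a) The upper bound is Lemma 4. A single arc with one mode of length $c$ gives $M_{Z_c}(r)=\Omega(r^c)$ by Lemma 6(a). For odd $n$, subdivide an arc of $Z_{(n-1)/2}$ and use Lemma 1(b).

(b) Every $D$ has $Z_1$ as a minor. Parallel composition adds the curves, and series composition forms their infimal convolution. Both operations preserve a bound $O(r)$.

A project digraph that is not series-parallel contains a directed subdivision of the bridge, see DUFFIN (1965) and VALDES/TARJAN/LAWLER (1982). Join $s$ to its source and its sink to $t$ by directed paths. By acyclicity these paths meet the subdivision only at their ends and do not meet each other. Hence $Z_2$ is a minor of $D$. ∎

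**Remark:** A subproblem of Cleef and Gaul confines every estimate to an interval on which $\Phi_x$ is linear. Its cost curve lies on or above $C$, and by the proof of Lemma 1 it has at most $M_D(3)$ breakpoints. Each of its linear pieces either coincides with $C$ or meets $C$ only at its ends. Tracing the whole curve therefore requires $\Omega(N_D(r))$ different subproblems in the worst case.

## 5. The Set of Growth Exponents

**Theorem 2:** *Let $\rho$ be rational. For every sufficiently large integer $z$ there is a project digraph $D$ with $N_D(r)=\Theta(r^{z+\rho})$.*

**Proof:** Choose integers $p\ge1$ and $k\ge2$ such that $\rho+p/k$ is an integer. Let $G$ have the vertices

$$s,\ v_0,\ v_1,\ u_1,\ v_2,\ u_2,\ \dots,\ v_{k-1},\ u_{k-1},\ v_k,\ t$$

and the arcs and weights of Tab. 1. There $K_0=K_1=p$ and $K_{i+1}=K_i+W_i$ for $i\ge1$. The vertices are listed in topological order, and $G$ is a project digraph.

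Tab. 1

| arcs | range | weight |
|---|---|---|
| $b_i=(v_{i-1},v_i)$ | $1\le i\le k$ | $K_{i-1}$ |
| $e_i=(v_i,u_i)$ | $1\le i<k$ | $W_i$ |
| $a_i=(u_i,v_{i+1})$ | $1\le i<k$ | $K_i$ |
| $h_i=(s,u_i)$ | $1\le i<k$ | $K_i+p$ |
| the *link* $(v_0,v_k)$ | | $p$ |
| the *taps* $(s,v_{i-1})$ and $(v_i,t)$ | $1\le i\le k$ | $p$ |
| the *taps* $(u_i,t)$ | $1\le i<k$ | $p$ |

For $1\le i<k$ let $H_i$ consist of the taps, the link, $b_1,\dots,b_i$, and all $a_l,e_l,h_l$ with $l<i$. Put $H_i^+=H_i\cup\{b_{i+1},a_i,h_i\}$. The weights in $H_i^+$ involve only $W_1,\dots,W_{i-1}$. So the integers $W_i$ can be chosen successively with

$$W_i\ge2c(H_i^+).\tag{3}$$

We show that $D=G[c]$ has $N_D(r)=\Theta(r^\kappa)$, where

$$\kappa=K_k+p-p/k .$$

This proves the theorem, since $W_{k-1}$ may be any sufficiently large integer. By Lemmas 1 and 6 it suffices to give a scheme on $G$ and to bound the pivots on $G$.

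*Step 1: a scheme of length $\kappa$.* Take modes $P_1,\dots,P_k,Q_0,\dots,Q_{k-1}$ in this order.

The mode $P_i$ has length $p/k$. Put $\pi_s=0$ and $\pi_t=3$. Put $\pi=1$ on the $v_l,u_l$ with $l<i$, and $\pi=2$ on those with $l\ge i$. The arcs with nonzero tension are the taps, the link, all $h_l$, the arc $b_i$, and $a_{i-1}$ if $i\ge2$. All have positive tension, and each lies on a directed $s$–$t$ path of such arcs. Let $w$ be the sum of these paths. Then these arcs are loaded and all others are idle.

The mode $Q_0$ has length $p-p/k$, and $Q_i$ has length $W_i$ for $i\ge1$. In $Q_i$ put

- $\pi=0$ on $s,\ v_0,\dots,v_i,\ u_1,\dots,u_{i-1}$;
- $\pi=1$ on $u_i$, if $i\ge1$;
- $\pi=l-i$ on $v_l$ and $u_l$ for $l>i$, and $\pi_t=k-i$.

Send one unit of flow along

$$s\,v_0\,v_1\,u_1\,v_2\,u_2\cdots v_i\,u_i\,v_{i+1}\,v_{i+2}\cdots v_k\,t,$$

which for $i=0$ means $s\,v_0\,v_1\cdots v_k\,t$. Also send one unit along $s\,u_l\,v_{l+1}\,v_{l+2}\cdots v_k\,t$ for each $l$ with $i<l<k$.

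Tab. 2 lists the outcome. Up to its last loading mode, each arc is loaded or idle. So this is a scheme of length $\kappa$, and no load exceeds the corresponding weight.

Tab. 2

| arc | loaded in | load | afterwards |
|---|---|---|---|
| $(s,v_0)$, $(v_k,t)$ | all $P_i$ | $p$ | traversed |
| other taps, link | all $P_i$ | $p$ | stretched or idle |
| $b_1$ | $P_1,Q_0$ | $p$ | traversed |
| $b_{l+1}$, $l\ge1$ | $P_{l+1},Q_0,\dots,Q_{l-1}$ | $K_l$ | stretched or idle |
| $a_l$ | $P_{l+1},Q_0,\dots,Q_{l-1}$ | $K_l$ | traversed |
| $h_l$ | all $P_i$, $Q_0,\dots,Q_{l-1}$ | $K_l+p-p/k$ | stretched or idle |
| $e_l$ | $Q_l$ | $W_l$ | traversed |

*Step 2: reduction to one arc.* Now take a generic system on $G$ with the given weights, and put $e=e_{k-1}$.

When an arc $x\ne e$ rises, its ends are tied by disjoint paths. One of these avoids $e$ and so lies in $H_{k-1}^+$. By Lemma 3 and (3), $x$ has $O(r^{W_{k-1}})$ entries, which is $O(r^\kappa)$. It remains to count the entries of $e$.

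Each tap has at most one run. So $O(r^p)$ points cut the $\lambda$-axis into open intervals, called *periods*, on which each tap is always tight or never tight. The cut points contribute $O(r^p)$ entries.

Fix a period $I$. Call $v_i$ or $u_i$ *anchored* if one of its taps is tight. An anchored vertex stays on one side throughout $I$. Let $j$ be the largest index in $\{1,\dots,k-1\}$ for which $v_j$ or $u_j$ is anchored, and put $j=0$ if there is none. Define

- $E_I$ as the number of entries of $e$ in $I$;
- $R_i$ as the number of runs of $e_i$ in $I$;
- $y_i$ as the number of values of $\pi_{v_i}$ at times in $I$ when $v_i$ is tied to $s$ in $H_i$.

*Step 3: two facts on tight paths.* Put $U_i=\{v_{i+1},u_{i+1},\dots,u_{k-1},v_k\}$. Apart from arcs to the terminals, $U_i$ is joined to the rest of $G$ only at $v_{i+1}$ and, through the link, at $v_k$. For $i\ge j$, the only tap at $U_i$ that can be tight is $(v_k,t)$.

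(A) *Let $i\ge\max\{j,1\}$ and let $u_i$ not be anchored. Whenever $b_{i+1}$ falls, $v_i$ is tied to $t$ in $H_i$.*

The tight path from $v_i$ to $t$ avoids $s$ and $v_{i+1}$, and hence also $u_i$. It can enter $U_i$ only at $v_k$, and it can then leave $U_i$ only by the tap $(v_k,t)$. So it lies in $H_i$.

(B) *Let $i>j$. Whenever $e_i$ rises, $b_{i+1}$ rises and $v_i$ is tied to $s$ in $H_i$.*

Here $v_i$ is on the $s$-side and $u_i$ on the $t$-side. The tight path from $u_i$ to $t$ must begin with $a_i$, and it can leave $U_i$ only at $v_k$. Thus $u_i$, $v_{i+1}$ and $v_k$ are on the $t$-side. The tight path from $v_i$ to $s$ avoids these vertices and therefore lies in $H_i$.

By (B) and Lemma 3(a),

$$R_i\le2y_i+1\qquad(i>j).\tag{4}$$

*Step 4: a recursion.* We claim that

$$y_{i+1}=O\big(r^{W_i}(1+R_i)\big)\qquad(\max\{j,1\}\le i\le k-2).\tag{5}$$

Consider the tight paths in $H_{i+1}$ from $s$ to $v_{i+1}$. Those that avoid $e_i$ lie in $H_i^+$ and give $O(r^{W_i})$ values. If $u_i$ is anchored, it is on the $t$-side and there are no other paths. So assume that $u_i$ is not anchored.

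By (A) and Lemma 3(b), $b_{i+1}$ has $O(r^{c(H_i)})$ runs in $I$.

Next consider $a_i$. When it falls, $u_i$ is tied to $t$ through $e_i$, so $b_{i+1}$ falls. When it rises, either $h_i$ is tight, or $u_i$ is tied to $s$ through $e_i$ and $b_{i+1}$ rises. Select one time in each rising run of $a_i$. By Lemma 3(a), times of the first kind give distinct breakpoints of $h_i$. Times of the second kind lie in distinct runs of $b_{i+1}$. So $a_i$ has $O(r^{c(H_i^+)})$ runs in $I$.

The arc $h_i$ has at most one run. By (3), the arcs $b_{i+1},a_i,h_i$ therefore have $O(r^{W_i})$ entries in $I$. The arc $e_i$ has $O(r^{W_i}R_i)$.

A path of the kind considered that uses $e_i$ has one of two forms. It consists of $h_i,e_i,b_{i+1}$, or it is a path in $H_i$ from $s$ to $v_i$ followed by $e_i,a_i$. Take two times with paths of the same form and different values of $\pi_{v_{i+1}}$. Between them one of the four arcs $b_{i+1},a_i,h_i,e_i$ has an entry, or $\pi_{v_i}$ passes from one of the values counted by $y_i$ to a larger one. Since $\pi_{v_i}$ is nondecreasing and $y_i=O(r^{c(H_i)})$, this proves (5).

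Combining (4), (5) and $E_I=O(r^{W_{k-1}}R_{k-1})$ gives

$$E_I=O\big(r^{K_k-K_i}(1+R_i)\big)\qquad(\max\{j,1\}\le i\le k-1).\tag{6}$$

*Step 5: irregular periods.* Call $I$ *regular* if $j=0$ and $v_0$ is anchored.

If $j\ge1$, then $R_j\le1$, because an end of $e_j$ is anchored. If $j=0$ and $v_0$ is not anchored, then $v_1$ cannot be tied to $s$ in $H_1$, so $R_1\le1$ by (4). In both cases (6) gives $E_I=O(r^{K_k-p})$. All irregular periods together contribute $O(r^{K_k})$.

*Step 6: regular periods.* Now $v_0$ stays on the $s$-side, and no $v_i$ or $u_i$ with $1\le i<k$ is anchored. Hence for these $i$ a tight path from $v_i$ to $t$ must begin with $b_{i+1}$ or $e_i$. By (A), none of $b_2,\dots,b_k$ falls in $I$. Neither does $b_1$.

Let $L_i$ be the number of breakpoints of $b_i$ in the range of its tension on $I$. Then $y_1\le L_1$, so $R_1\le2L_1+1$.

When $e_i$ falls, $v_i$ is on the $t$-side, so $b_{i+1}$ is tight. When $e_i$ rises, $b_{i+1}$ rises by (B). Different falling runs of $e_i$ thus use different breakpoints of $b_{i+1}$, and $R_i\le2L_{i+1}+1$. From (6),

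$$E_I=O\big(r^{K_k}\theta_I+r^{K_k-p}\big),\qquad \theta_I=\min_{1\le i\le k}\frac{(L_i-2)^+}{r^{K_{i-1}}}.\tag{7}$$

Let $B_I\subset\mathbb R^k$ be the product of the interiors of the tension ranges of $b_1,\dots,b_k$ on $I$. These boxes are pairwise disjoint. Indeed, suppose that $\xi\in B_I\cap B_{I'}$, where $I$ precedes $I'$. For $\lambda$ near the end of $I$ all $k$ tensions exceed the coordinates of $\xi$. For $\lambda'$ near the beginning of $I'$ they are all smaller than these coordinates. Then $\delta=\pi(\lambda')-\pi(\lambda)$ satisfies

$$\delta_{v_0}>\delta_{v_1}>\dots>\delta_{v_k}\ge0=\delta_s .$$

The only neighbours of $v_0$ are $s$, $v_1$ and $v_k$, so this contradicts Lemma 2(b).

The grid of $k$-tuples of breakpoints of $b_1,\dots,b_k$ has $O(r^{K_0+\dots+K_{k-1}})$ points. The box $B_I$ contains at least $\prod_i(L_i-2)^+$ of them. Hence $\sum_I\theta_I^k=O(1)$. There are $O(r^p)$ periods, so Hölder's inequality gives

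$$\sum_I\theta_I=O(r^{p-p/k}).$$

Summing (7) over the regular periods gives $O(r^\kappa)$. ∎

Thus every rational number in $[0,1)$ is the fractional part of an exponent. The exponents themselves are nowhere dense, as the next theorem shows.

**Theorem 3:** *The set of growth exponents of project digraphs is well-ordered. In particular, for every real $\gamma$ there is an $\varepsilon>0$ such that no exponent lies in $(\gamma,\gamma+\varepsilon)$.*

**Proof:** We use the graph minor theorem of ROBERTSON/SEYMOUR (2004) in its labelled form, see ROBERTSON/SEYMOUR (2010). In every infinite sequence of finite graphs with two marked vertices $s,t$, some graph is a minor of a later one in such a way that the branch sets of $s$ and $t$ contain the respective marked vertices.

In a connected graph the branch sets can be enlarged to cover all vertices. So for project digraphs this is a minor in the sense of Section 2. By Lemma 1, the earlier digraph has an exponent no larger than that of the later one. Hence there is no infinite strictly decreasing sequence of exponents. ∎

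These results do not give a formula for $\kappa(D)$. They also leave open whether all exponents are rational, whether the exponents have a finite accumulation point, and whether any lies strictly between $2$ and $5/2$.

## 6. Example

The networks of Theorem 2 are large, but a fractional exponent occurs already in a small one. Let $D^*$ have the events $s,u,m,v,u',m',v',t$. Its activities are

$$su,\quad uv,\quad vt,\quad um,\quad mv,\quad sm,\quad mt,$$

the seven corresponding activities with $u',m',v'$ in place of $u,m,v$, and $mm'$.

Thus $D^*$ is the bridge with two further events on each side. It is planar: draw $u,v$ above $m$ and $u',v'$ below $m'$.

**Theorem 4:** $N_{D^*}(r)=\Theta(r^{5/2})$.

**Proof:** *Lower bound.* Take the three modes of Tab. 3, each applied to both halves of $D^*$. One unit of flow is sent along every listed path and along its primed copy.

Tab. 3

| mode | length | $(\pi_u,\pi_m,\pi_v,\pi_t)$ | paths | loaded arcs |
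|---|---|---|---|---|
| 1 | $1/2$ | $(1,2,2,3)$ | $suvt,\ sumt,\ smt$ | $su,uv,vt,sm,mt,um$ |
| 2 | $1/2$ | $(1,1,2,3)$ | $suvt,\ smvt,\ smt$ | $su,uv,vt,sm,mt,mv$ |
| 3 | $1/2$ | $(0,1,2,2)$ | $sumvt$ | $um,mv$ |

Add a fourth mode of length $1$. It has $\pi=0$ on $s,u,m,u'$, has $\pi=1$ elsewhere, and uses the single path $summ'v't$.

In modes 1 and 2 every arc is loaded or idle. In modes 3 and 4, the arcs $su,vt$ and their copies are traversed or idle, while $uv,sm,mt$ and their copies are stretched or idle. The arcs $um,mv$ and their copies are loaded in mode 3 and not in mode 4. The arc $mm'$ is idle until mode 4, where it is loaded.

This is a scheme of length $5/2$ in which every load equals $1$. Lemmas 5 and 1 give the lower bound.

*Upper bound.* Take a generic system with at most $r$ breakpoints per arc. The arc $uv$ never falls, for otherwise the disjoint tight paths from $v$ to $s$ and from $u$ to $t$ would both pass through $m$. So each of $su,uv,vt,sm,mt$ has at most one run. Cut the $\lambda$-axis into $O(r)$ open periods on which each of these five arcs is always tight or never tight.

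The arc $um$ can rise only if $su$ is tight, and it can fall only if $su$ is not tight. The same holds for $mv$ and $vt$. Hence $um$ and $mv$ have at most one run per period. The seven unprimed arcs therefore have $O(r^2)$ entries, and by symmetry so do their copies.

Let $R_I$ be the number of runs of $mm'$ in the period $I$, and suppose that $R_I\ge2$. When $mm'$ moves, $m$ is tied by unprimed arcs: to $s$ if $mm'$ rises, and to $t$ if it falls. Both cases occur in $I$, so neither $sm$ nor $mt$ is tight. The tie to $s$ must then use $su$, and the tie to $t$ must use $vt$. Thus $su$ and $vt$ are tight throughout $I$, and $uv$ rises at all times in $I$.

Consequently, when $mm'$ rises, $um$ is tight and $mv$ rises. When $mm'$ falls, $mv$ is tight and $um$ rises. Each of $um$ and $mv$ therefore visits at least $\lfloor R_I/2\rfloor$ different breakpoints in $I$. The rectangle $B_I$ formed by their two tension ranges contains at least $\lfloor R_I/2\rfloor^2$ of the at most $r^2$ pairs of breakpoints.

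We have $d_{um}+d_{mv}=d_{uv}$, and both summands are nondecreasing on $I$. So the coordinate sum on $B_I$ lies in the closure of the range of $d_{uv}$ on $I$. The tension $d_{uv}$ never decreases, and it increases strictly on every period with $R_I\ge2$. Hence no point lies in more than two of the rectangles, and

$$\sum_I\lfloor R_I/2\rfloor^2\le2r^2 .$$

There are $O(r)$ periods, so the Cauchy–Schwarz inequality gives $\sum_IR_I=O(r^{3/2})$. Each run contains at most $r$ entries. Thus $mm'$ has $O(r^{5/2})$ entries, and Lemma 1 completes the proof. ∎
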